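\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Linear stability of uncorrelated states in mean-field dynamics:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moment equations for large neural networks couple the mean firing rates to their correlations. For the infinite-size model, with constant inputs and smooth activation functions, Touboul and Ermentrout determined the linear stability of the fixed points and cycles whose correlations vanish. Fixed points have the same linear stability as in the Wilson--Cowan equations, exponentially unstable cycles remain so, and all other cycles are neutral. Their proof computes the spectra of a Kronecker sum and of a Kronecker product. We prove the whole theorem without computing any eigenvalue of the correlation equation. In the operator norm, the resolvent of that equation attains its norm at the identity matrix, so its growth rate is exactly twice that of the linearized rate equations. This settles fixed points and cycles together in a few lines. As a complement, we show that along an exponentially stable Wilson--Cowan cycle all solutions of the linearized infinite-size system stay bounded in forward time.
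\end{abstract}

\section*{Introduction}

The equations of Wilson and Cowan \cite{wc} describe a network of neural populations by one number per population, its mean firing rate. Firing is random, however, and in a nonlinear network the fluctuations act back on the mean. Buice, Cowan and Chow \cite{bcc} and Bressloff \cite{bressloff} accounted for this feedback by deriving, from Markov models, closed equations for the first two moments of the activity. Touboul and Ermentrout \cite{te} observed that after rescaling the two sets of equations have a common large-network limit, which they named the infinite-size model. Related closures that include refractory neurons are discussed in \cite{pdd}.

The infinite-size model contains the Wilson--Cowan dynamics as the invariant set on which correlations vanish, and one would like to know whether a small amount of correlation changes the stability of these solutions. The main theorem of \cite{te}, Theorem~1 there, answers this question at the linear level: nothing changes for fixed points, whereas no cycle remains exponentially stable. Its proof, the only one we are aware of, vectorizes the correlation matrix and rewrites its equation with a Kronecker sum. Fixed points are treated by finding all the eigenvalues of that sum. For cycles, the resolvent is identified with a Kronecker product, whose eigenvalues are found in turn. Such pairwise products of Floquet multipliers also occur in the study of noisy oscillators \cite{bgm}.

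These spectra contain much more than the theorem needs. Stability depends on a single growth rate, and that rate can be read from a single solution of the correlation equation, the one that starts at the identity matrix. Our proof keeps from \cite{te} the triangular form of the linearization and the use of the trivial multiplier of a cycle. It replaces the vectorization, the Kronecker calculus and both eigenvalue computations by one norm identity.

The ingredients of that identity are classical, and our contribution is the shorter route they give to the theorem. The solution formula for the Lyapunov differential equation is textbook material \cite{brockett}. That the map $X\mapsto BXB^\top$ squares the spectral radius of $B$ is also well known. Blondel and Nesterov \cite[Theorem~4]{bn} prove it, for joint spectral radii, by a comparison of norms, and theirs is the closest argument to ours. They use the Frobenius norm, and so still need vectorization and the eigenvalues of a Kronecker product. In the operator norm the comparison is immediate. It is the easiest instance of the principle, associated with Russo and Dye, that a positive map attains its norm at the identity \cite[Chapter~2]{bhatia}. None of these results is assumed below.

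Section~\ref{sec:models} recalls the two systems and the notion of stability. Section~\ref{sec:main} contains the entire proof. Section~\ref{sec:neutral}, which the proof does not use, identifies the neutral direction that correlations add to a stable cycle.

\section{Mean-field models}\label{sec:models}

We consider $M$ populations with relaxation rates $\alpha_i$, weights $w_{ij}$, constant inputs $I_i$ and smooth activation functions $f_i$ (class $C^3$ is enough). The current received by population $i$ is $s_i=\sum_j w_{ij}\nu_j+I_i$.

\subsection{The Wilson--Cowan equations}

The Wilson--Cowan (WC) system for the firing rates $\nu\in\R^M$ is
\begin{equation}\label{eq:wc}
\dot\nu=F(\nu),\qquad F_i(\nu)=-\alpha_i\nu_i+f_i(s_i).
\end{equation}
Its Jacobian matrix $A(\nu)$ has entries $A_{ij}(\nu)=-\alpha_i\delta_{ij}+f_i'(s_i)\,w_{ij}$.

\subsection{The infinite-size system}

The model of \cite{te} adds a symmetric correlation matrix $\Delta$:
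\[
\begin{cases}
\dot\nu_i=-\alpha_i\nu_i+f_i(s_i)+\frac12 f_i''(s_i)\sum_{k,l}w_{ik}w_{il}\Delta_{kl},\\[3pt]
\dot\Delta_{ij}=-(\alpha_i+\alpha_j)\Delta_{ij}+\sum_k\big[f_i'(s_i)w_{ik}\Delta_{kj}+f_j'(s_j)w_{jk}\Delta_{ki}\big].
\end{cases}
\]
With the linear map $G(\nu)$ defined by $(G(\nu)X)_i=\frac12\sum_{k,l}\partial_k\partial_lF_i(\nu)X_{kl}$, this reads
\begin{equation}\label{eq:inf}
\dot\nu=F(\nu)+G(\nu)\Delta,\qquad \dot\Delta=A(\nu)\Delta+\Delta A(\nu)^\top .
\end{equation}
In the proof given in \cite{te}, the variable $\Delta$ of \eqref{eq:inf} ranges over all real $M\times M$ matrices. To cover both conventions, we let $E$ be either that space or the subspace of symmetric matrices, and consider \eqref{eq:inf} on $\R^M\times E$.

\subsection{Linear stability}

As in \cite{te}, stability is decided by the spectrum of the linearization. Take a $T$-periodic solution of an autonomous system, a fixed point being regarded as $T$-periodic for an arbitrary $T>0$. Its \emph{multipliers} are the eigenvalues, listed with algebraic multiplicity, of the time-$T$ map of the linearized equation. For a \emph{cycle}, that is, a nonconstant periodic solution, the velocity is a nonzero $T$-periodic solution of the linearized equation. Hence $1$ is a multiplier, and one copy of it is called \emph{trivial}. A fixed point has no trivial multiplier.

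The solution is \emph{exponentially stable}, \emph{neutrally stable} or \emph{exponentially unstable} according as the largest modulus of its nontrivial multipliers is $<1$, $=1$ or $>1$. At a fixed point the multipliers are $e^{\lambda T}$, where $\lambda$ runs over the eigenvalues of the Jacobian matrix, so this is the usual classification by the sign of $\max\operatorname{Re}\lambda$.

Matrices carry the operator norm induced by the Euclidean norm, which is submultiplicative and satisfies $\|B^\top\|=\|B\|$ and $\|BB^\top\|=\|B\|^2$. Linear maps on $E$ carry the corresponding induced norm. We use the standard link between eigenvalues and growth \cite[Corollary~5.6.14]{hj}: for a linear map $L$ of a finite-dimensional normed space, the largest modulus $r(L)$ of its complex eigenvalues is
\begin{equation}\label{eq:radius}
r(L)=\lim_{n\to\infty}\|L^n\|^{1/n}.
\end{equation}

\section{Stability of the uncorrelated solutions}\label{sec:main}

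\subsection{Correlations grow at twice the rate}

In a one-population network the correlation equation is $\dot\Delta=2A\Delta$, and its resolvent is the square of the resolvent of $\dot x=Ax$. With several populations the same relation holds between the norms.

\begin{lemma}\label{lem:square}
Let $A(t)$ be a continuous real $M\times M$ matrix, and let $\dot\Phi=A\Phi$, $\Phi(0)=\Id$. The resolvent $\Psi(t):X(0)\mapsto X(t)$ of the equation $\dot X=AX+XA^\top$ on $E$ satisfies
\[
\|\Psi(t)\|=\|\Phi(t)\|^2 .
\]
\end{lemma}

\begin{proof}
By the product rule, $\Phi(t)X_0\Phi(t)^\top$ is the solution starting at $X_0$. Its norm is at most $\|\Phi(t)\|^2\|X_0\|$, with equality for $X_0=\Id$.
\end{proof}

\subsection{Fixed points and cycles}

We can now prove the theorem of Touboul and Ermentrout. We state it with the two formulas from which all its assertions follow.

\begin{theorem}\label{thm:main}
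The pair $(\nu(t),0)$ solves the infinite-size system \eqref{eq:inf} if and only if $\nu(t)$ solves the WC system \eqref{eq:wc}. Suppose that $\nu$ is such a solution and is $T$-periodic. Let $\kappa$ and $\kappa_\infty$ be the largest moduli of the nontrivial multipliers of $\nu$ in \eqref{eq:wc} and of $(\nu,0)$ in \eqref{eq:inf}, respectively.

\smallskip
i) If $\nu$ is a fixed point, then $\kappa_\infty=\max(\kappa,\kappa^2)$. Thus $(\nu,0)$ is exponentially stable, neutrally stable or exponentially unstable exactly when $\nu$ has the same property.

\smallskip
ii) If $\nu$ is a cycle, then $\kappa_\infty=\max(1,\kappa^2)$. Thus $(\nu,0)$ is exponentially unstable if and only if $\nu$ is, and it is neutrally stable when $\nu$ is exponentially or neutrally stable. No cycle of \eqref{eq:inf} with zero correlations is exponentially stable.
\end{theorem}

\begin{proof}
Setting $\Delta=0$ in \eqref{eq:inf} leaves exactly \eqref{eq:wc}, which proves the first assertion. Every term of \eqref{eq:inf} other than $F(\nu)$ is linear in $\Delta$, so the linearization along $(\nu(t),0)$ is
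\begin{equation}\label{eq:lin}
\dot x=Ax+GX,\qquad \dot X=AX+XA^\top,
\end{equation}
with $A$ and $G$ evaluated at $\nu(t)$. Its time-$T$ map is block triangular:
\[
\mathcal P=\begin{pmatrix}P&*\\0&Q\end{pmatrix},\qquad P=\Phi(T),\quad Q=\Psi(T).
\]
The multipliers of $(\nu,0)$ are therefore the eigenvalues of $P$, which are the multipliers of $\nu$, together with the eigenvalues of $Q$. Periodicity and Lemma~\ref{lem:square} give
\[
\|Q^n\|=\|\Psi(nT)\|=\|\Phi(nT)\|^2=\|P^n\|^2,
\]
so $r(Q)=r(P)^2$ by \eqref{eq:radius}. Removing the trivial multiplier, if there is one, from the eigenvalues of $P$, we obtain
\[
\kappa_\infty=\max\big(\kappa,\ r(P)^2\big).
\]
For a fixed point $r(P)=\kappa$, which gives i). For a cycle $r(P)=\max(1,\kappa)$, which gives ii).
\end{proof}

The whole difference between the two cases comes from the trivial multiplier, which is discarded in $\kappa$ but still counts in $r(P)$. In \cite{te} cycles are classified by the correlation block alone, that is, by $r(Q)$. For a cycle $r(Q)=\max(1,\kappa^2)=\kappa_\infty$, so that classification is the same as ours.

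\begin{remark}
Here, as in \cite{te}, the theorem concerns linear stability, and i) would be false for nonlinear asymptotic stability. Take $M=1$, $\alpha=1$, $w=4$, $I=-2$ and $f(s)=1/(1+e^{-s})$. With $y=\nu-\frac12$, the WC equation is $\dot y=-y+\frac12\tanh 2y$, so $\nu=\frac12$ is asymptotically stable. But $F$, $F'$ and $F''$ all vanish at $\frac12$. Every $(\frac12,\Delta)$ is thus a fixed point of \eqref{eq:inf}, and $(\frac12,0)$ is not asymptotically stable.
\end{remark}

\section{The correlation-induced neutral direction}\label{sec:neutral}

Neutral stability is a condition on the moduli of the multipliers, and by itself it allows polynomial growth caused by a Jordan block. For an exponentially stable WC cycle such growth can be excluded, because the additional neutral mode is explicit.

\begin{proposition}\label{prop:neutral}
Let $\nu$ be an exponentially stable cycle of \eqref{eq:wc}. As $t\to+\infty$, every solution of the linearized system \eqref{eq:lin} approaches, exponentially fast, a linear combination of the two periodic solutions
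\[
Z_1=(\dot\nu,\ 0),\qquad Z_2=\big(\tfrac12\ddot\nu,\ \dot\nu\dot\nu^\top\big).
\]
In particular it is bounded for $t\ge0$.
\end{proposition}

\begin{proof}
Differentiating \eqref{eq:wc} twice gives $\ddot\nu=A\dot\nu$ and $\dddot\nu=A\ddot\nu+2G\,(\dot\nu\dot\nu^\top)$. Hence $Z_1$ and $Z_2$ solve \eqref{eq:lin}. Since $\xi=\dot\nu(0)\neq0$, their initial values are independent fixed vectors of $\mathcal P$.

As $\kappa<1$, the eigenvalue $1$ of $P$ is simple and dominant, so $P^n\to\xi z^\top$ for some $z\ne0$. Therefore
\[
Q^nX=P^nX(P^n)^\top\longrightarrow (z^\top Xz)\,\xi\xi^\top .
\]
The powers of $Q$ thus converge to a map of rank one. By the Jordan form, $1$ is a simple eigenvalue of $Q$ and all the others lie in the open unit disc. So the eigenvalue $1$ of $\mathcal P$ has algebraic multiplicity two and has two independent eigenvectors, while the rest of the spectrum lies in the open unit disc. It follows that $\mathcal P^n$ converges geometrically to a projection onto the span of $Z_1(0)$ and $Z_2(0)$. The resolvent of \eqref{eq:lin} is bounded on $[0,T]$, which extends the conclusion from the times $nT$ to all times.
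\end{proof}

The mode $Z_1$ shifts the phase of the oscillation, and $Z_2$ makes that phase uncertain. Indeed, if $\tau=\pm\sqrt\varepsilon$ with equal probabilities, the mean and covariance of $\nu(t+\tau)$ are $(\nu,0)+\varepsilon Z_2+O(\varepsilon^2)$. Behind this is the fact that \eqref{eq:lin} is, up to a factor $2$ in $x$, the second-order variational equation of \eqref{eq:wc} written in its known linear form \cite{simon}.

\section{Discussion}

The proof of Theorem~\ref{thm:main} consists of the triangular linearization, the two-line Lemma~\ref{lem:square} and formula \eqref{eq:radius}. Compared with \cite{te}, it dispenses with the vectorization lemma and with the appendix on Kronecker algebra, and it makes one argument serve for fixed points and cycles. Merely rewriting the proof of \cite{te} in matrix notation would not achieve this, since one would still have to show that the pairwise sums or products exhaust the spectrum of the correlation block. The eigenvector count used for that purpose in \cite[Appendix~B]{te} applies to diagonalizable matrices, and the general case, though true, needs a further argument. Here the question does not arise.

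The argument does not produce the list of individual eigenvalues. That list is no part of the theorem, but it is useful in \cite{te} for describing degenerate bifurcations. In exchange, Lemma~\ref{lem:square} needs no periodicity. Along any WC solution defined for all $t\ge0$, including a chaotic one, the exponent $\limsup_{t\to\infty}t^{-1}\log\|\Psi(t)\|$ of the linearized correlations is exactly twice the largest Lyapunov exponent $\limsup_{t\to\infty}t^{-1}\log\|\Phi(t)\|$. The particular form of $F$ was not used either, so Theorem~\ref{thm:main} and Proposition~\ref{prop:neutral} hold for the system \eqref{eq:inf} built from any $C^3$ vector field. Whether a neutral cycle attracts nearby solutions of the nonlinear system, a question explored numerically in \cite{te}, depends on higher-order terms and is not addressed here.

\end{document}
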